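# The Nearest Center in Dual Sampling Gives a Quadratic Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

Local search with $D^2$-sampling improves the $k$-means++ seeding to a constant approximation. The LSDS++ algorithm of Fan, Li and Li tries only two centers against each sampled point: a random one and the nearest one. We ask how much the nearest center contributes. Suppose that it is dropped and the centers are tried in any order fixed in advance, deterministic or random. We prove that the best worst-case approximation ratio after $t\le k^2$ steps is then $\Theta(1+\log(k^2/t))$. With the nearest center, and with the search confined to a growing window of centers, the ratio after $t\le k$ steps is $\Theta(1+\log(k/t))$, which is optimal for $t$ swaps. The speedup is therefore exactly quadratic. In particular, the variant of LSDS++ that uses only the random center is no better than $k$-means++ in the worst case, up to a constant factor, after $k^{1.99}$ steps.

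## 1. Introduction

In the $k$-means problem we are given a multiset $P$ of $n$ points in $\mathbb R^d$, and we look for a set $C$ of $k$ centers minimizing

$$cost(P,C)=\sum_{p\in P}\min_{c\in C}\|p-c\|^2 .$$

The minimum is denoted by $opt_k$. Practical solvers choose initial centers and then refine them by the method of Lloyd (1982). Their approximation guarantees come from the initialization, which is the subject of this paper.

### 1.1. Seeding and local search for $k$-means

To *$D^2$-sample* is to draw $p\in P$ with probability $cost(p,C)/cost(P,C)$. The $k$-means++ algorithm (Arthur and Vassilvitskii, 2007) takes one uniform seed and $k-1$ successive $D^2$-samples. Its worst-case expected approximation ratio is $\Theta(\log k)$.

Kanungo et al. (2004) showed that swapping centers leads to a constant ratio. LocalSearch++ (Lattanzi and Sohler, 2019) combines the two ideas: after seeding, it repeats Algorithm 1 with all $k$ centers as candidates. It reaches a constant expected ratio in $O(k\log\log k)$ steps. Choo et al. (2020) proved that $\gamma k$ steps give ratio $O(1/\gamma^3)$ with high probability when $k=\Omega(\gamma^{-20})$. Beretta et al. (2023) improved the constant to about $26.6$, and to $10.48$ with multiple swaps.

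---
**Algorithm 1** One step of sampled local search

Input: dataset $P$, centers $C$

1. $D^2$-sample $p\in P$.
2. Choose a set $Q\subseteq C$ of *candidates*.
3. Find $q\in Q$ minimizing $cost(P,C\setminus\{q\}\cup\{p\})$, breaking ties arbitrarily.
4. If this value is strictly less than $cost(P,C)$, replace $q$ by $p$.
---

### 1.2. Choosing the center to remove

Fan et al. (2023) introduced *dual sampling*. Their algorithm LSDS++ takes as candidates a uniformly random center and the center nearest to $p$. Their Theorem 3.7 gives a constant expected ratio after $O(k\log\log k)$ steps. The running time $O(ndk\log\log k)$ in that theorem is stated for a variant that uses only the random center, and the approximation ratio of this variant is not analyzed.

Other accelerations choose swaps from cost information, using nearest-neighbor data structures (Jiang et al., 2025) or bandit strategies (Huang et al., 2025). Uniform removal also appears in the random swap heuristic, for which Fränti (2018) found a quadratic dependence on $k$. In that heuristic the inserted point is uniform as well, and Lloyd iterations follow each swap.

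Is the nearest center needed? Its role is to repair an optimal cluster that has its own center in a bad position. An adversarial start can consist entirely of such clusters. However, $k$-means++ already serves the clusters it hits within a constant factor in expectation. One might therefore expect that only redundant seeds have to be moved, and that random removal, or a sweep through the seeds in reverse order, would find them. We show that this is false for every order.

### 1.3. Our results and techniques

Number the centers in the order of seeding, and let an inserted point inherit the number of the center it replaces. A schedule of candidates is *oblivious* if the numbers to be tried are chosen independently of the sampled points. Uniform sampling, round-robin, reverse sweeps and reshuffled passes are all oblivious. Our main result is the following.

**Theorem 1.1.** *Let $k^2/t$ be sufficiently large. There is a multiset of $k^{O(1)}$ points in $\{0,1\}^{2k}$ on which $k$-means++, followed by $t$ steps of any oblivious schedule, has cost $\Omega(\log(k^2/t))\,opt_k$ with probability at least $0.9$. This holds even with $\frac12(k^2/t)^{1/100}$ candidates per step.*

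Thus two random centers, or even $k^{0.009}$ of them, cannot replace the pair used by LSDS++. The next result shows that the bound is tight and measures what the nearest center adds.

**Theorem 1.2.** *There is an oblivious schedule with one candidate per step whose expected ratio is $O(1+\log(k^2/t))$ for all $1\le t\le k^2$. Dual sampling, restricted in step $s$ to the last $s$ centers, has expected ratio $O(1+\log(k/t))$ for all $1\le t\le k$. Up to a constant factor, no algorithm making $t$ swaps after $k$-means++ has a better worst-case ratio.*

For $t=\gamma k$, this gives an expected ratio of $O(1+\log(1/\gamma))$ with two candidates per step. The high-probability bound of Choo et al. (2020) is $O(1/\gamma^3)$ with $k$ candidates. We also show that without the window, LSDS++ does need $\Omega(k\log\log k)$ steps.

*Table 1.* Worst-case number of steps after $k$-means++ needed for a constant expected ratio.

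| Candidates | Steps | Reference |
|---|---|---|
| Nearest center only | no number suffices | Proposition 4.4 |
| Best oblivious schedule | $\Theta(k^2)$ | Theorems 3.5 and 4.3 |
| LSDS++ | $\Theta(k\log\log k)$ | Fan et al. (2023); Proposition 4.4 |
| Dual sampling on a growing window | $\Theta(k)$ | Theorem 4.3; Proposition 4.4 |

**The trap.** In our instance, the search itself creates the badly placed centers. The seeding wastes centers on light points called *hubs*, each surrounded by many heavier *members*. The right move is to exchange a hub for an uncovered point. But the presence of the hub makes it slightly profitable to exchange one member instead, and an oblivious schedule almost always tries a member first. The hub then serves this member and is too expensive to remove. The repair is to exchange the hub with the member. Dual sampling tries this whenever the member is sampled, whereas an oblivious schedule needs a coincidence.

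**Analysis roadmap.** The main difficulty is to exclude chain reactions. Removing one hub can free another, and the few members missed by the seeding can dislodge hubs repeatedly. Section 3 bounds both effects for an arbitrary schedule. Section 4 proves Theorem 1.2 by adapting the coreset capture graph of Fan et al. (2023) to frozen centers and combining it with the potential function of Dasgupta (2013).

## 2. Preliminaries

We assume $k\ge2$ and $opt_k>0$; if $opt_k=0$, the seeding is already optimal. We write $x_+=\max(x,0)$. Constants are not optimized.

### 2.1. Slots and schedules

Centers are stored in *slots* $1,\dots,k$. Slot $j$ receives the $j$-th seed, and a swap overwrites one slot.

**Definition 2.1** (Oblivious schedule)**.** An oblivious schedule of width $r$ is a sequence $Q_1,\dots,Q_t$ of nonempty sets of at most $r$ slots each. It may be random and may depend on $P$, but it is independent of the randomness used for seeding and $D^2$-sampling. Step $s$ runs Algorithm 1 with the centers in $Q_s$ as candidates.

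### 2.2. Standard tools

If $A$ is a multiset with centroid $\mu$, then for every $c\in\mathbb R^d$,

$$cost(A,c)=cost(A,\mu)+|A|\,\|c-\mu\|^2. \tag{1}$$

Fix an optimal clustering, and call a cluster *covered* once it contains a seed.

**Lemma 2.2** (Makarychev et al., 2020, Section 4)**.** *After any fixed number of seeds, the expected total cost of the covered clusters is at most $5\,opt_k$. The expected cost of $k$-means++ is at most $5(\ln k+2)\,opt_k$.*

We use Chernoff bounds in the following form, obtained by comparison with independent indicators.

**Lemma 2.3.** *Let $X$ be a sum of indicators revealed one at a time. Let $p_j\in[0,1]$ be fixed numbers with sum $\nu$. If the $j$-th indicator has conditional mean at least $p_j$ for every $j$, then $\Pr[X\le\nu/2]\le e^{-\nu/8}$. If it has conditional mean at most $p_j$ for every $j$, then $\Pr[X\ge2\nu']\le e^{-\nu'/3}$ for all $\nu'\ge\nu$.*

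## 3. Local Search without the Nearest Center

Given $k$ and $t\ge1$, put

$$L=\Big\lfloor \tfrac1{100}\log_2\tfrac{k^2}{t}\Big\rfloor,\quad a=2^L,\quad G=\lceil k/a^{25}\rceil,\quad h=a^8,\quad \ell=\lceil G/L\rceil,\quad \varepsilon=k^{-5}.$$

Throughout this section $L$ is sufficiently large. The notation $o(\cdot)$ refers to $L\to\infty$, uniformly in $k$, $t$ and the schedule, and "with high probability" means with probability $1-o(1)$. We have

$$k\ge a^{50},\qquad G/a^{11}\ge k^{1/4},\qquad Gh\le 2k/a^{17},\qquad t\le G^2/a^{50}. \tag{2}$$

Fix an oblivious schedule of width $a$. By conditioning on it, we may assume that it is deterministic.

### 3.1. The instance and its improving swaps

The instance consists of the following weighted *sites*. The vectors $e_i$, $f_g$ and $e_{g,i}$ are distinct standard basis vectors.

| Type | Location | Range | Weight |
|---|---|---|---|
| anchor | $0$ | | $k^2$ |
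| solo | $e_i$ | $1\le i\le k-1-Gh+\ell$ | $1+\varepsilon$ |
| hub | $f_g$ | $1\le g\le G$ | $1/L$ |
| member | $f_g+e_{g,i}$ | $1\le g\le G,\ 1\le i\le h$ | $1$ |
| link | $f_g+e_{g,i}+e_{g,j}$ | $1\le g\le G,\ 1\le i<j\le h$ | $2\varepsilon$ |

The dimension is $k-1+\ell+G\le2k$. Multiplying the weights by $Lk^5$ gives a multiset of polynomial size and changes no ratio or probability. The cost of a site always includes its weight.

The first seed is the anchor with probability $1-O(1/k)$. After that the cost is $O(k)$, so the anchor is never removed. The links then cost at most $3\varepsilon k^2$ in total, while the whole instance costs at least $\ell\ge1$. There are at most $2k^2$ draws, so a link is ever drawn with probability $O(1/k)$.

We may therefore analyze the process in which the first seed is the anchor and every draw is conditioned not to be a link. It can be coupled to agree with the true process with high probability. The links still count when swaps are compared.

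*Group* $g$ consists of hub $g$ and its $h$ members. A solo, hub or member is *missing* if it is not a center. Let $u$ be the number of missing solos, $m_g$ the number of missing members of group $g$, and $b$ the number of hubs in $C$. The squared distances to $C$ are as follows.

- A missing solo or hub is at squared distance $1$.
- A missing member is at squared distance $1$ if its hub is a center, and $2$ otherwise.
- A link is at squared distance $1$ if one of its two members is a center. Otherwise it is at squared distance $2$ if its hub is a center, and $3$ if not.

Hence, for every set $C$ of sites containing the anchor and no link,

$$cost(P,C)=2\varepsilon G\binom h2+(1+\varepsilon)u+\sum_g F_g, \tag{3}$$

$$F_g=\begin{cases}m_g+\varepsilon m_g(m_g-1)&\text{if } f_g\in C,\\ 1/L+2m_g+2\varepsilon m_g(m_g-1)&\text{if } f_g\notin C.\end{cases}$$

Let $Z$ be the total cost of the missing sites, which normalizes the sampling probabilities. When $|C|=k$, counting the centers gives

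$$u+\sum_g m_g=\ell+b,\qquad\text{and so}\qquad \ell+b\le Z\le 3G. \tag{4}$$

Taking $b=0$, $u=\ell$ and all $m_g=0$ in (3) shows that

$$opt_k\le 3G/L. \tag{5}$$

It therefore suffices to prove that $\Omega(G)$ hubs are centers at the end.

Call a group *full* if none of its sites is missing, and *damaged* if at least two are missing. A step is *exceptional* if its sampled point belongs to a damaged group, and *ordinary* otherwise. Define

$$Y=\sum_g(\text{number of missing sites of group } g-1)_+ .$$

The expression in parentheses equals $m_g-\mathbf 1[f_g\in C]$. By (4),

$$Y\le\sum_g m_g\qquad\text{and}\qquad u\ge \ell-Y. \tag{6}$$

**Lemma 3.1.** *In an ordinary step, the improving swaps are exactly the following.*

- *(A) A solo replaces a site of a full group.*
- *(B) A member that is the only missing site of its group replaces its own hub.*
- *(C) Such a member replaces the hub of another group, which is full.*

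*Neither $Y$ nor the number of full groups ever increases during the search, and a group becomes full only by a swap of type (C). If a solo is a candidate in an exceptional step, then $Y$ decreases.*

*Proof.* By (3), inserting a missing site gains

- $1/L$, for a hub that is the only missing site of its group;
- $1$, for a member that is the only missing site of its group;
- $1+\varepsilon$, for a solo;
- at least $1+2\varepsilon$, for a site of a damaged group.

View a swap as the insertion of $p$ followed by the deletion of $q$. The loss from the deletion equals the gain from putting $q$ back, so the same list gives the losses. A swap improves exactly when the gain exceeds the loss. This yields (A), (B) and (C).

These three swaps leave $Y$ unchanged. Type (A) lowers the number of full groups by one, and the other two preserve it.

In an exceptional step, the insertion lowers $Y$ by one and creates no full group. The deletion raises $Y$ by at most one. If a solo is a candidate, the best candidate has loss at most $1+\varepsilon$. The swap is then made, and its deletion does not raise $Y$. □

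### 3.2. The state after seeding

Let $j_0=k-\lceil k/a\rceil$. Slots $2,\dots,j_0$ are *early*, and so are the hubs seeded in them. A group is *rich* if at least $a^5$ of its members are still missing after slot $j_0$ is filled.

**Lemma 3.2.** *With high probability, (i) there are at least $G/3$ early hubs, (ii) all but at most $G/a$ groups are rich, and (iii) $Y\le G/a^{12}$ after seeding.*

*Proof.* We realize the seeding as an exponential race, as in Makarychev et al. (2020). Give each solo, hub and member $x$ an independent exponential variable $E_x$ of mean one. Site $x$ *arrives*, and becomes a center, when the integral of its cost over time reaches $E_x$. By memorylessness, the first $k-1$ arrivals are distributed as seeds $2,\dots,k$. A solo arrives at time $E_x/(1+\varepsilon)$, a hub at time $LE_x$, and a member between times $E_x/2$ and $E_x$.

The number of solos that have not arrived by time $\tau$ is binomial. For each $\tau\in\{\ln a-1,\ \ln a+1,\ 25\ln a-2\}$, Chebyshev's inequality shows that it is $(1+o(1))ke^{-\tau}$ with high probability.

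When slot $j$ is filled, the number of missing solos lies between $k-j-Gh$ and $k-j+2G$. This is $(1+o(1))k/a$ for $j=j_0$, and at most $2G$ for $j=k$. Thus, with high probability, slot $j_0$ is filled between times $\ln a-1$ and $\ln a+1$, and slot $k$ is filled after time $25\ln a-2$.

The hubs arrive before time $\ln a-1$ independently, each with probability $1/2-o(1)$. This gives (i).

A member with $E_x>2(\ln a+1)$ has not arrived by time $\ln a+1$. The number of such members in a group is binomial with mean $a^6/e^2$, so it is below $a^5$ with probability $O(a^{-6})$. Markov's inequality gives (ii).

Finally, by (6), $Y$ is at most the number of members with $E_x>25\ln a-2$. This number has mean $e^2G/a^{17}$, and Markov's inequality gives (iii). □

On the event (iii), Lemma 3.1 and (6) imply that $u\ge\ell/2$ throughout the search. The same holds during seeding, since there $u$ only decreases.

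### 3.3. Case 1: exceptional steps

Let $S$ be the set of slots that are candidates in at least one exceptional step.

**Lemma 3.3.** *With high probability, $|S|\le 288LG/a$.*

*Proof.* We first count the slots of $S$ that were seeded with solos. Ordinary steps never remove a solo. Such a slot therefore still holds its seed when it is first a candidate in an exceptional step, and $Y$ decreases in that step. Each step has at most $a$ candidates. On the event (iii), it follows that

$$\text{at most } G/a^{11} \text{ slots of } S \text{ were seeded with solos.} \tag{7}$$

A large fixed set of slots would contain many solos, but $S$ depends on the seeding. We handle this dependence by a union bound.

The missing sites of damaged groups have total cost between $Y$ and $3Y$. Let $\pi_s$ be the conditional probability that step $s$ is exceptional. With $Y$ evaluated before the step, (4) gives $Y/(3G)\le\pi_s\le3LY/G$. Round $Y/(3G)$ down to a power of two, leaving zero unchanged, and call the result $\eta_s$. Then

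$$\eta_s\le\pi_s\le18L\eta_s. \tag{8}$$

The sequence $\eta$ is nonincreasing and takes values in a fixed set of size $O(\log k)$. It thus belongs to a fixed family of $(t+1)^{O(\log k)}=e^{O(\log^2k)}$ sequences.

Take independent uniform variables $\xi_1,\dots,\xi_t\in(0,1)$, independent of the seeding. Realize the search so that step $s$ is exceptional exactly when $\xi_s\le\pi_s$, with further randomness selecting the point. Write $Q_s=\{q_s^1,\dots,q_s^a\}$, allowing repetitions. For a *fixed* sequence $\eta$ in the family and a fixed $i\le a$, let

$$A=\{q_s^i:\xi_s\le\eta_s\},\qquad B=\{q_s^i:\xi_s\le18L\eta_s\}.$$

These sets are independent of the seeding. Different slots use disjoint sets of variables $\xi_s$, so $|A|$ and $|B|$ are sums of independent indicators. Conditioning on the first step that puts slot $j$ in $B$ shows that $\Pr[j\in A]\ge\Pr[j\in B]/(18L)$. Put $\Lambda=G/a^2$.

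*Suppose $E|A|\le8\Lambda$.* Then $|B|\le288L\Lambda$, except with probability $e^{-\Omega(\Lambda)}$.

*Suppose $E|A|>8\Lambda$.* Then $A$ contains at least $3\Lambda$ slots other than slot $1$, except with probability $e^{-\Omega(\Lambda)}$. Condition on $A$ and reveal the seeds in order. While $u\ge\ell/2$, the next seed is a solo with probability at least

$$\frac{\ell/2}{\ell/2+3Gh}\ge a^{-9}.$$

Apply Lemma 2.3 to the draws in $A$, counting a draw as a success if it is a solo or if $u<\ell/2$ beforehand. Except with probability $e^{-\Omega(G/a^{11})}$, either (iii) fails or more than $G/a^{11}$ slots of $A$ are seeded with solos.

By (2), these conclusions hold simultaneously for all pairs $(\eta,i)$ with high probability. Assume this and (iii), and take the sequence $\eta$ of the actual run. By (8), each of its sets $A$ is contained in $S$, so (7) excludes the second alternative. Also by (8), its $a$ sets $B$ cover $S$. Hence $|S|\le288aL\Lambda$. □

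### 3.4. Case 2: ordinary steps

We next show that from any starting time, and for almost every group with an early hub, the schedule tries many member slots before it tries the hub's slot.

For a set $I$ of early slots, put $\omega(I)=\sum_{j\in I}1/(k-j)$. For $0\le s\le t$, let $I_s$ be the set of early slots in $Q_{s+1}\cup\dots\cup Q_{s'}$. Here $s'$ is the first index for which this set has $\omega\ge1/a$, and $s'=t$ if there is none. One step adds at most $a^2/k$ to $\omega$, so $\omega(I_s)\le2/a$.

A group is *exposed at $s$* if either of the following holds:

- its hub was seeded in $I_s$;
- $\omega(I_s)\ge1/a$, and fewer than $a^2$ of its members were seeded in $I_s$.

For our fixed schedule, this depends only on the seeding.

**Lemma 3.4.** *With high probability, for every $s$ at most $3G/a$ groups are exposed at $s$.*

*Proof.* Just before an early slot $j$ is filled, at least $k-j$ solos and members are missing. In all, $k-j+1+\ell+G$ sites are missing, each of cost at most $2$. Thus $k-j\le Z\le3(k-j)$.

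Fix $I=I_s$. Slot $j\in I$ receives a hub with conditional probability at most $G/(L(k-j))$. These bounds sum to at most $2G/(aL)$. So at most $G/a$ hubs are seeded in $I$, except with probability $e^{-\Omega(G/a)}$.

Now suppose $\omega(I)\ge1/a$. During seeding, call a group *needy* if it has at least $a^5$ missing members and fewer than $a^2$ of its members have so far been seeded in $I$. Count the draw for slot $j\in I$ as a success if it is a member of a needy group, or if fewer than $G/a$ groups are needy before the draw.

The conditional probability of success is at least $Ga^4/(3(k-j))$, a number less than one. These bounds sum to at least $Ga^3/3$. Hence there are more than $Ga^2$ successes, except with probability $e^{-\Omega(G)}$.

At most $Ga^2$ draws in $I$ can be members of needy groups. So before some draw in $I$, fewer than $G/a$ groups were needy. A rich group with fewer than $a^2$ members seeded in $I$ was needy before every draw in $I$, so there are fewer than $G/a$ such groups.

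Take a union bound over $s$, using (2), and add the at most $G/a$ groups that are not rich. □

### 3.5. Combining the cases

We now prove Theorem 1.1 in the following form.

**Theorem 3.5.** *On the instance of Section 3.1, run $k$-means++ and then $t$ steps of any oblivious schedule of width $2^L$. With probability $1-o(1)$, the resulting centers satisfy $cost(P,C)\ge (L/12)\,opt_k$.*

*Proof.* Condition on a seeding that satisfies Lemmas 3.2 and 3.4. The expectations below are over the search.

Call a step *active* if some candidate is a site of a full group. This is determined before the point is sampled. In an active step a solo is sampled with probability at least $(\ell/2)/(3G)\ge1/(6L)$. A swap of type (A) then occurs, and the number of full groups drops. This number is at most $G$ and never increases, so

$$E[\text{number of active steps}]\le6LG. \tag{9}$$

Let $T$ be the set of slots that are ever candidates while holding a site of a full group. By (9), $E|T|\le6aLG$.

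Suppose that the early hub of group $g$ is first removed in step $s$. Lemma 3.1 leaves three possibilities.

*The step is exceptional.* Then the slot in which the hub was seeded lies in $S$. This accounts for at most $|S|$ hubs.

*The swap has type (B).* In any step, at most $a$ sites, each of cost $1$, can give such a swap. The expected number of these swaps is at most $ta/\ell\le LG/a^{49}$.

*Group $g$ is full just before step $s$.* Regard the seeding as step $0$. Let $s_0$ be the least index such that $g$ is full after each of the steps $s_0,\dots,s-1$.

Suppose first that $g$ is exposed at $s_0$. At most $3G/a$ such groups have $s_0=0$. If $s_0>0$, then step $s_0$ had type (C). It was therefore active, and it sampled the only missing site of a group exposed at $s_0$. Given the past, an active step does this with probability at most $(3G/a)/\ell\le3L/a$. By (9), the expected number of such steps is at most $18L^2G/a$.

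Suppose instead that $g$ is not exposed at $s_0$. The slot of its hub is early and belongs to $Q_s$, but not to $I_{s_0}$. So the interval defining $I_{s_0}$ ends before step $s$, which forces $\omega(I_{s_0})\ge1/a$. Consequently, at least $a^2$ slots seeded with members of $g$ were candidates in steps $s_0+1,\dots,s-1$, while $g$ was full.

Each of these slots lies in $S\cup T$. Indeed, if it still held its seed at that time, it lies in $T$. Otherwise its seed was removed earlier, either in an exceptional step or by a swap of type (A). Different groups were seeded in disjoint sets of slots, so this accounts for at most $(|S|+|T|)/a^2$ hubs.

In total, the number of early hubs ever removed is at most $2|S|$ plus a nonnegative random variable of expectation $O(L^2G/a)$. By Lemma 3.3 and Markov's inequality, it is $o(G)$ with high probability. At least $G/4$ of the early hubs therefore remain. Now (4) gives $cost(P,C)\ge G/4$, and (5) completes the proof. □

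## 4. Dual Sampling on a Growing Window

Algorithm 2 confines the search to the last seeds and gradually releases the earlier ones. Its single mode is an oblivious schedule of width one.

---
**Algorithm 2** Local search on a growing window

Input: dataset $P$, a mode, and a number of steps $t\le k$ (dual mode) or $t\le k^2$ (single mode)

1. Run $k$-means++.
2. For $s=1,\dots,t$:
   - Set $m_s=s$ in dual mode, and $m_s=\lceil\sqrt s\,\rceil$ in single mode.
   - Let $M$ be the set of centers in the last $m_s$ slots.
   - Run Algorithm 1 with a uniformly random center of $M$ as a candidate. In dual mode, also include a center of $M$ nearest to $p$.
---

### 4.1. Progress in one step

The next lemma follows the approach of Lattanzi and Sohler (2019) and Fan et al. (2023). We give a full proof, since some of our centers are frozen.

**Lemma 4.1.** *Let $C$ be the disjoint union of $F$ and $M$, with $|M|=m\ge1$. Put $\Phi=cost(P,C)$ and $V=\min_{|O|\le m}cost(P,F\cup O)$. One step on the window $M$ decreases the cost, in expectation, by at least $(\Phi-1000V)_+/(96m)$ in dual mode and by at least $(\Phi-1000V)_+/(96m^2)$ in single mode.*

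*Proof.* Take a minimizer $O$. Partition $P$ into the part $P_0$ served by $F$ and at most $m$ nonempty parts $P_i$, $i\ge1$, served by the points of $O$. We may assume that these points are the centroids $\mu_i$. Write

$$n_i=|P_i|,\qquad V_i=cost(P_i,\mu_i),\qquad g_i=(cost(P_i,C)-9V_i)_+ .$$

Since $cost(P_0,C)\le cost(P_0,F)$, we have $\sum_{i\ge1}g_i\ge\Phi-9V$.

*Coresets.* Let $R_i=\{x\in P_i:\|x-\mu_i\|^2\le2V_i/n_i\}$. Markov's inequality gives $|R_i|\ge n_i/2$, and (1) gives $cost(P_i,p)\le3V_i$ for $p\in R_i$.

Suppose $g_i>0$, and let $D$ be the distance from $\mu_i$ to $C$. By (1), $n_iD^2\ge g_i+8V_i$. Every point of $R_i$ is then within $D/2$ of $\mu_i$, and so costs at least $D^2/4$. Therefore

$$\Pr[p\in R_i]\ge g_i/(8\Phi). \tag{10}$$

*Reassignment.* Say that $c\in M$ *captures* $P_i$, $i\ge1$, if $c$ is the unique nearest center in $C$ for every point of $R_i$. Let $\rho(c)$ be the sum of $cost(x,C\setminus\{c\})-cost(x,C)$ over all $x$ outside the parts captured by $c$. Each $x$ contributes a nonzero term for at most one $c$.

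For $x\in P_0$, the term is at most $cost(x,F)$. If $x\in P_i$ and $c$ does not capture $P_i$, then some $z\in R_i$ has a nearest center other than $c$. The distance from $x$ to $C\setminus\{c\}$ is then at most $2\|x-z\|+\sqrt{cost(x,C)}$. So the term is at most

$$\tfrac14cost(x,C)+20\|x-z\|^2\le\tfrac14cost(x,C)+40\|x-\mu_i\|^2+80V_i/n_i .$$

Summing over $x$ gives

$$\sum_{c\in M}\rho(c)\le\Phi/4+120V. \tag{11}$$

If $p\in R_i$ and some candidate $c$ captures no part other than $P_i$, the step gains at least $(g_i-\rho(c))_+$. To see this, assign $P_i$ to $p$ and all other points to $C\setminus\{c\}$.

*The two candidates.* Split $M$ into $H_0$, $H_1$ and $H_{>1}$ according to the number of parts captured. Since $|H_1|+2|H_{>1}|\le m$, we have $|H_{>1}|\le|H_0|$. Let $X$ be the set of indices $i\ge1$ for which $P_i$ is not captured by a center of $H_1$. Then $|X|\le m-|H_1|\le2|H_0|$.

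For $i\ge1$ outside $X$, let $c_i\in H_1$ be the center capturing $P_i$. Let $\bar\rho$ be the average of $\rho$ on $H_0$. Put

$$\alpha=\sum_{i\notin X}(g_i-\rho(c_i))_+,\qquad \beta=\sum_{i\in X}(g_i-\bar\rho)_+ .$$

If $H_0$ is empty, then so is $X$, and $\beta=0$. By (11),

$$\alpha+\beta\ge\sum_i g_i-2\sum_{c\in M}\rho(c)\ge\Phi/2-249V.$$

If $p\in R_i$ and $i\notin X$, the nearest candidate is $c_i$. If $i\in X$, the uniform candidate lies in $H_0$ with probability $|H_0|/m$. By (10), convexity of $x\mapsto x_+$, and the Cauchy–Schwarz inequality, the expected gain in dual mode is at least

$$\frac1{8\Phi}\Big[\sum_{i\notin X}(g_i-\rho(c_i))_+^2+\frac{|H_0|}m\sum_{i\in X}(g_i-\bar\rho)_+^2\Big]\ge\frac{\alpha^2+\beta^2/2}{8m\Phi}\ge\frac{(\alpha+\beta)^2}{24m\Phi}.$$

The first claim follows from $(\Phi/2-249V)_+^2\ge\Phi^2/4-249V\Phi$.

In single mode, for each $p$, the candidate is a best center of $M$ with probability at least $1/m$. The expected gain is therefore at least $1/m$ times that of dual mode. □

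### 4.2. Completing a prefix of the seeds

Let $C_j$ be the set of the first $j$ seeds, and let $W_m=\min_{|O|\le m}cost(P,C_{k-m}\cup O)$. The following bound comes from stopping the potential argument of Dasgupta (2013) early. Makarychev et al. (2020) use related ideas for bicriteria seeding.

**Lemma 4.2.** *For $1\le m\le k$, we have $E[W_m]\le(6+5\ln(k/m))\,opt_k$.*

*Proof.* The case $m=k$ is immediate, so let $m<k$. After $j<k$ seeds, let $A_j$ and $B_j$ be the total costs of the covered and uncovered optimal clusters. Let $v_j\ge k-j$ be the number of uncovered clusters, and put

$$\Psi_j=\big(v_j-(k-j)\big)\,B_j/v_j .$$

Then $\Psi_1=0$. Consider seed $j+1$, where $j\le k-2$, and condition on the earlier seeds.

If the seed lands in an uncovered cluster, the first factor of $\Psi$ is unchanged. The cluster is chosen in proportion to its cost, so its expected cost is at least the average $B_j/v_j$. The average cost of the uncovered clusters therefore does not increase in expectation.

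The seed lands in a covered cluster with probability $A_j/(A_j+B_j)$, and then $\Psi$ grows by at most $B_j/v_j$. By Lemma 2.2,

$$E[\Psi_{j+1}-\Psi_j]\le\frac{E[A_j]}{k-j}\le\frac{5\,opt_k}{k-j}.$$

Summing gives $E[\Psi_{k-m}]\le5\ln(k/m)\,opt_k$.

Add to $C_{k-m}$ the centroids of the $m$ most expensive uncovered clusters. These clusters now cost at most $opt_k$, and the other uncovered clusters cost at most $\Psi_{k-m}$. Thus $W_m\le A_{k-m}+opt_k+\Psi_{k-m}$. □

### 4.3. Upper and lower bounds on the number of steps

Theorem 1.2 consists of Theorem 4.3 and Proposition 4.4(a).

**Theorem 4.3.** *Let $N=k$ in dual mode and $N=k^2$ in single mode. For $1\le t\le N$, the output of Algorithm 2 satisfies*

$$E[cost(P,C)]\le6000\,\big(193+\ln(N/t)\big)\,opt_k .$$

*Proof.* Let $\phi_s$ be the expected cost after step $s$, divided by $6000\,opt_k$. The windows are nested, so the centers outside the window in step $s$ are exactly $C_{k-m_s}$. Lemma 4.1 therefore applies with $V=W_{m_s}$.

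In dual mode $m_s=s$, and in single mode $m_s^2\le2s$. In both modes $k/m_s\le N/s$. Lemmas 4.1 and 4.2 give

$$\phi_s\le\Big(1-\frac1{192s}\Big)\phi_{s-1}+\frac{1+\ln(N/s)}{192s}.$$

We claim that $\phi_s\le193+\ln(N/(s+1))$. This holds for $s=0$ by Lemma 2.2. If it holds for $s-1$, then

$$\phi_s\le193+\ln\frac Ns-\frac1s\le193+\ln\frac N{s+1}.\qquad\square$$

The remaining lower bounds use a simple instance in the spirit of the simplex examples of Arthur and Vassilvitskii (2007) and Brunsch and Röglin (2013).

**Proposition 4.4.** *For sufficiently large $k$, each of the following holds on some instance with probability at least $0.9$, starting from $k$-means++.*

- *(a) If $k/t$ is sufficiently large, every solution obtained by $t$ swaps with data points has ratio $\Omega(\log(k/t))$.*
- *(b) Using only the nearest center, the ratio is $\Omega(\log k)$ after any number of steps.*
- *(c) After $t\le k\ln\ln k$ steps of LSDS++, the ratio is $\Omega(e^{-t/k}\log k)$.*

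*Proof.* Let $J$ be an integer such that both $J$ and $\lambda=\lfloor\ln(k/J)\rfloor$ are large. Place an anchor of weight $k^2$ at the origin. At distinct basis vectors, place $k-1$ *heavy* sites of weight $1$ and $J$ *light* sites of weight $1/\lambda$. Then $opt_k\le J/\lambda$. Any set of $k$ sites that includes $b$ light sites has cost at least $b$.

The first seed is the anchor with probability $1-O(1/k)$. In the exponential race, heavy sites then arrive independently at rate $1$, and light sites at rate $1/\lambda$. At most $J$ heavy sites are missing when seeding ends.

At time $\lambda-1$, the expected number of heavy sites still to arrive exceeds $2J$, and the expected number of light arrivals exceeds $0.6J$. By Chebyshev's inequality, with probability at least $0.95$ the seeding lasts beyond this time and contains at least $J/2$ light sites.

For (a), take $J=\max(4t,\lceil\sqrt k\,\rceil)$. At least $J/4$ light centers survive $t$ swaps, so the ratio is at least $\lambda/4=\Omega(\log(k/t))$.

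For (b) and (c), take $J=\lceil\sqrt k\,\rceil$. The nearest center to every sampled point is the anchor, and removing it never improves the cost. This proves (b).

Under LSDS++, a light seed therefore survives unless its slot is drawn as the random candidate. Each slot avoids this with probability $(1-1/k)^t\ge e^{-t/k}/2$. These events are pairwise negatively correlated, and $Je^{-t/k}\to\infty$. By Chebyshev's inequality, at least $Je^{-t/k}/8$ light seeds survive with probability tending to one. This proves (c). □

## 5. Conclusion

Both candidates in dual sampling are needed, even after $k$-means++ seeding. Without the nearest center, the best oblivious schedule needs $t^2$ steps to obtain the worst-case ratio, up to a constant factor, that windowed dual sampling obtains in $t$ steps. The window also removes a factor of $\log\log k$ that LSDS++ cannot avoid.

These results count steps of Algorithm 1. The quadratic lower bound does not cover methods that interleave Lloyd iterations, or rules that inspect the current centers before sampling. In particular, we do not know whether always trying the center that is cheapest to remove reaches a constant ratio in $O(k)$ steps after $k$-means++.
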